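# On the Hereditary Optimality of Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Ma and Van Roy observed that deleting actions can make a logistic bandit harder. We show that this phenomenon is essentially the only reason for Thompson sampling to miss the minimax regret, in any bandit problem. Call the largest minimax regret of a sub-problem the *hereditary regret*. We prove that the Bayesian regret of Thompson sampling under its worst prior is at least the hereditary regret, and at most $\tilde O(\log^2N)$ times it plus $\tilde O(\sqrt T\log N)$. Here $N$ is the number of models, or a covering number, and no structure is assumed. The factor $\log^2N$ is optimal up to powers of $\log T$. Both regrets are characterized by a scale-sensitive extension of the fragility dimension. Optimism has no such guarantee: there are logistic bandits on which Thompson sampling has regret $O(\log T)$ and every optimistic policy has regret $\Omega(T)$.

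## 1 Introduction

In a *structured bandit*, an agent repeatedly selects an action and observes an outcome whose law depends on an unknown parameter $\theta$. A standard example is the logistic bandit, where actions and parameters lie in the unit ball of $\mathbb R^d$ and action $a$ succeeds with probability
$$\phi_\beta(a^\top\theta)=\frac{e^{\beta a^\top\theta}}{1+e^{\beta a^\top\theta}}.$$
Thompson sampling (Thompson, 1933) draws a parameter from the posterior and plays its optimal action. We ask on which problems this works.

Dong et al. (2019) studied the question for logistic bandits through the *fragility dimension*, the largest number of models whose optimal actions all fail for one another. They built instances of large fragility dimension that defeat every algorithm, and they noticed that shrinking the action set can turn an easy instance into such a hard one. Later work refined the dependence on $\beta$ for optimistic algorithms (Faury et al., 2020; Abeille et al., 2021) and revisited the analysis of Thompson sampling (Gouverneur et al., 2024).

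For general models, the known conditions for Thompson sampling to succeed are sufficient conditions. They use the eluder dimension (Russo and Van Roy, 2013, 2014a), the information ratio (Russo and Van Roy, 2016), or the decoupling coefficient (Zhang, 2022). The known failures are individual examples, such as problems with revealing actions (Russo and Van Roy, 2014b) and high-dimensional convex bandits (Bakhtiari et al., 2025b). The decision-estimation coefficient gives both upper and lower bounds, but these concern the minimax regret and are attained by other algorithms (Foster et al., 2021a, 2023). Sellke and Valiant (2026) compare Thompson sampling with all policies, for independent arms and with mistakes in place of regret.

| Quantity | Models | Algorithm | Lower bound |
|---|---|---|---|
| Eluder dimension | general | optimism, Thompson sampling | none in general |
| Information ratio of Thompson sampling | general | Thompson sampling | none in general |
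| Fragility dimension | logistic | Thompson sampling | on constructed instances |
| Decision-estimation coefficient | general | estimation-to-decisions | on minimax regret |
| **Hereditary regret, $\eta(\varepsilon)$ (this work)** | general | Thompson sampling | on every instance |

*Table 1: Complexity measures for structured bandits.*

**Our Contributions.** We determine the worst-case Bayesian regret of Thompson sampling on every finite problem, up to factors polylogarithmic in $N$ and $T$ and an additive $\tilde O(\sqrt T\log N)$. It equals the minimax regret of the hardest sub-problem (Theorem 1). A sub-problem is fixed before play begins and has the original rewards and feedback. So whenever Thompson sampling does badly, some fixed set of its own candidate actions is nearly as bad for every algorithm.

The proof identifies both regrets with a scale-sensitive fragility dimension (Theorem 2). It uses a bound on how often the posterior samples a given set of models, in place of the information ratio. The resulting factor is $\log^2N$, whereas entropy arguments suggest $\log N$. We show that the square is necessary (Theorem 3). Finally, we show that optimistic policies can be exponentially far from the hereditary regret, even on logistic bandits of fragility dimension one (Theorem 4).

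**Notations.** We write $[n]=\{1,\dots,n\}$. Logarithms are natural, $c$ and $C$ are positive universal constants, and $\tilde O$ hides powers of $\log T$. The Hellinger distance is defined by $h^2(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}$. It is a metric, $h^2$ is jointly convex, and total variation distance is at most $\sqrt2\,h$.

## 2 Problem Settings

An instance $\mathcal L=(\mathcal A,\Theta,P,\alpha)$ has a finite action set $\mathcal A$ and a finite parameter set $\Theta$. Playing $a$ under parameter $\theta$ yields an outcome drawn from a distribution $P_\theta(a)$ on a finite set. The outcome determines a reward in $[0,1]$ and may carry further information. Let $f_\theta(a)$ be the mean reward, let $\alpha(\theta)$ be a designated maximizer of $f_\theta$, and put $v_\theta=f_\theta(\alpha(\theta))$. The regret of a policy under $\theta$ is
$$\mathbb E\sum_{t=1}^T\big(v_\theta-f_\theta(A_t)\big).$$

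The Bayesian regret averages this over a true parameter $\theta^*$ drawn from a prior $\rho$. Let $p_t$ be the posterior before round $t$. Thompson sampling draws $\theta_t\sim p_t$ and plays $A_t=\alpha(\theta_t)$. We write $\mathrm{TS}(T;\mathcal L)$ for the supremum of its Bayesian regret over priors, and $\mathrm{Minimax}(T;\mathcal L)$ for the infimum over policies of the largest regret over $\Theta$.

For nonempty $G\subseteq\Theta$, the *sub-instance* $\mathcal L|G$ has parameter set $G$ and action set $\alpha(G)$. The *hereditary regret* is
$$\mathrm{Her}(T;\mathcal L)=\max_{G\subseteq\Theta}\mathrm{Minimax}(T;\mathcal L|G).$$
The name is borrowed from hereditary discrepancy (Lovász et al., 1986). This quantity is nondecreasing in $T$. We drop $\mathcal L$ when it is clear.

Throughout, $T\ge2$. Fix any partition of $\Theta$ into $N$ *cells* such that $h(P_\theta(a),P_{\theta'}(a))\le1/T$ for every action $a$ whenever $\theta$ and $\theta'$ share a cell. Set
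$$\ell=\log(4NT).$$
One can always take $N=|\Theta|$. In a logistic bandit, $h(P_\theta(a),P_{\theta'}(a))\le\beta\|\theta-\theta'\|/2$, so one can take $N\le(1+2\beta T)^d$.

## 3 Main Results

We begin with the comparison between Thompson sampling and arbitrary algorithms.

**Theorem 1.** *For every instance,*
$$\mathrm{Her}(T)\ \le\ \mathrm{TS}(T)\ \le\ C\ell^2\log T\cdot\mathrm{Her}(T)+C\ell\sqrt T.$$
*More generally, for every $n\ge1$,*
$$\mathrm{TS}(T)\le C\big(T/n+\ell^2\log T\big)\,\mathrm{Her}(n)+C\ell\sqrt T.$$

**Remark 1.** Take any family of logistic bandits with $\log\beta\le\mathrm{poly}(d)$, and any $\gamma\in[1/2,1)$. Thompson sampling has regret $\mathrm{poly}(d,\log T)\,T^\gamma$ under all priors if and only if the sub-instances uniformly admit algorithms with regret of that form. No assumption on the geometry or on the sign of the optimal log-odds is needed.

**Remark 2.** Call an algorithm *proper* if it plays only optimal actions of the models it is given. If a proper algorithm has some regret bound on all subclasses of $\Theta$, then Thompson sampling inherits that bound, with the losses in Theorem 1. Russo and Van Roy (2014a) proved such a transfer for analyses based on confidence bounds. Here the other algorithm is a black box.

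The proof goes through the following quantity.

**Definition 1.** Let $\varepsilon\in(0,1]$. An *$\varepsilon$-fragile pair* $(w,Q)$ consists of a distribution $w$ on $\Theta$ and reference outcome laws $Q(a)$ such that, for some number $u$ and all $\theta$ in the support of $w$,
$$v_\theta\ge u+\varepsilon\qquad\text{and}\qquad Q(\alpha(\theta))\text{ has mean reward at most }u.$$
Its *energy* is
$$\mathcal E(w,Q)=\sum_{\theta,\theta'}w(\theta)w(\theta')\,h^2\big(P_\theta(\alpha(\theta')),\,Q(\alpha(\theta'))\big).$$
The *fragility dimension at scale $\varepsilon$*, written $\eta(\varepsilon)$, is the maximum of $\varepsilon^2/\mathcal E(w,Q)$ over $\varepsilon$-fragile pairs. It is $0$ if there is no such pair.

The diagonal terms give $\mathcal E\ge\varepsilon^2/(2|\Theta|)$, and the maximum exists by compactness.

**Example 1.** Consider a logistic bandit with $\beta=\infty$ and positive optimal log-odds. At $\varepsilon=1$ the reference always fails, so the energy is the probability that $\alpha(\theta')^\top\theta\ge0$. Let $\eta_0$ be the fragility dimension of Dong et al. (2019). Their Turán-type inequality, a relative of the theorem of Motzkin and Straus (1965), says that this probability is at least $1/(2\eta_0)$. The uniform law on $\eta_0$ mutually failing models gives $1/\eta_0$. Hence $\eta_0\le\eta(1)\le2\eta_0$.

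Definition 1 is also related to the star number of Foster et al. (2021b) and to the constrained decision-estimation coefficient of Foster et al. (2023). Bakhtiari et al. (2025b) used similar pairwise deviations at optimal actions to bound information ratios.

**Theorem 2.** *The following hold for every instance.*

*(a) For $\varepsilon_0>0$, let $\mathcal D=\{2^{-k}:k\ge2,\ 2^{-k}\ge\varepsilon_0\}$. Then*
$$\mathrm{TS}(T)\le6+8\varepsilon_0T+350\,\ell^2\sum_{\varepsilon\in\mathcal D}\frac{\eta(\varepsilon)}{\varepsilon}.$$

*(b) If $\eta(\varepsilon)\ge512$, then $\mathrm{Her}(n)\ge\min\{n\varepsilon/8,\ 2^{-13}\eta(\varepsilon)/\varepsilon\}$ for all $n\ge1$.*

*(c) With $F_T=\sup_\varepsilon\min\{\varepsilon T,\eta(\varepsilon)/\varepsilon\}$,*
$$2^{-13}F_T-\sqrt T\ \le\ \mathrm{Her}(T)\ \le\ \mathrm{TS}(T)\ \le\ C\ell^2\log T\,(F_T+1).$$

It follows that a failure of Thompson sampling always has a small witness, and that merging a few classes on which it works cannot create a failure.

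**Corollary 1.** *For every instance,*
$$\mathrm{TS}(T;\mathcal L)\le C\ell^2\log T\Big(\max_{|G|\le T}\mathrm{Minimax}(T;\mathcal L|G)+\sqrt T\Big).$$
*If $\Theta$ is partitioned into $G^1,\dots,G^k$, then*
$$\mathrm{TS}(T;\mathcal L)\le C\ell^2\log T\sum_{i=1}^k\big(\mathrm{TS}(T;\mathcal L|G^i)+\sqrt T\big).$$

For a $d$-dimensional model, $\ell$ is of order $d$, so Theorem 2 need not give the best power of $d$. The next result shows that the factor $\ell^2$ cannot be improved in general.

**Theorem 3.** *For infinitely many $T$ there is an instance such that, with $N=|\Theta|$, we have $\ell\asymp T^{1/9}\log T$ and*
$$\mathrm{TS}(T)\ \ge\ \frac{c\,\ell^2}{\log^3T}\,\Big(\mathrm{Her}(T)+\ell\sqrt T\Big).$$

**Remark 3.** An additive term of order $\sqrt T$ is also needed. Take two equally likely models, whose two Bernoulli arms have means $(\frac12,\frac12-\frac{c}{\sqrt T})$ and $(\frac12,\frac12+\frac1T)$. Always playing the first arm shows that $\mathrm{Her}(T)\le1$. For small $c$ and large $T$, the two laws of the history have small Kullback–Leibler divergence. Thompson sampling therefore plays the second arm with constant probability in every round under the first model, and its regret is $\Omega(\sqrt T)$.

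We turn to optimism. Call a policy *optimistic* if, for each $\theta^*$, the following has probability at least $1/2$: every action $A_t$ equals $\alpha(\theta)$ for some $\theta\in\Theta$ with $v_\theta\ge v_{\theta^*}$. This covers every algorithm that follows the best model in a confidence set contained in $\Theta$, provided the sets cover $\theta^*$ in all rounds with probability at least $1/2$.

**Theorem 4.** *For every $K=2^k\ge16$ there is a logistic bandit with $K$ models, $d=O(\log^3K)$, $\beta=O(\log^2K)$, optimal log-odds $\alpha(\theta)^\top\theta\ge3/16$, and $\eta_0=1$, such that for all $T\le K/8$:*

- *$\mathrm{TS}(T)\le5+2\log K$;*
- *every optimistic policy has Bayesian regret at least $T/8$ under the uniform prior.*

The eluder dimension of logistic models is known to be exponentially large (Bakhtiari et al., 2025a), and thresholds are known to separate it from the star number (Li et al., 2022). Theorem 4 uses a threshold pattern to separate the algorithms themselves.

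## 4 Main Devices in the Proof of Theorem 2

We state the two main tools here. They are proved in Appendices A and B and combined in Appendix C.

### 4.1 Counting Posterior Samples

The information ratio loses too much on unlikely sets of models. Suppose that a known safe action is optimal, except with posterior probability $q$, in which case exactly one of $K$ noiseless risky actions is slightly better. The other risky actions pay nothing. Thompson sampling has regret about $q$ per round and gains information about $q^2/K$, up to a logarithm. A trade-off between these two quantities that holds for all $q$ gives a bound of order $\sqrt{KT}$. Yet no worthless action is ever tried twice.

The following proposition has no such loss, however small the posterior mass of $G$ is.

**Proposition 1.** *Let $\Theta^\circ$ be a cell with $\rho(\Theta^\circ)>0$, and let $\theta^\circ\in\Theta^\circ$. Suppose that $G\subseteq\Theta$ satisfies $\mathcal E(w,P_{\theta^\circ})\ge s>0$ for every distribution $w$ on $G$. Then under Thompson sampling,*
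$$\mathbb E\Big[\sum_{t=1}^T\mathbb 1\{\theta_t\in G\}\ \Big|\ \theta^*\in\Theta^\circ\Big]\le\frac{2e\ell}{s}\log\frac{2T}{\rho(\Theta^\circ)}.$$

The set $G$ may depend on the true cell. This lets us sort the sampled models by how much they overestimate their own optimal action. The proof tracks a sum of fractional powers of posterior masses, a device from the theory of posterior consistency (Walker, 2004). We take the exponent close to one, so that the tilted weights dominate those that Thompson sampling uses.

### 4.2 Fragility and Hard Sub-instances

A fragile pair with small energy has few informative actions. Deleting them leaves a hard problem. The comparison with a reference model follows the lower-bound method of Foster et al. (2021a, 2023).

**Proposition 2.** *Let $(w,Q)$ be an $\varepsilon$-fragile pair with energy $s\le\varepsilon^2/512$. There is $G\subseteq\Theta$ such that $\mathrm{Minimax}(n;\mathcal L|G)\ge n\varepsilon/8$ for all $n\le1/(512s)$.*

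## 5 Proof Sketch of Theorem 3

The full proof is in Appendix D, and Theorem 4 is proved in Appendix E.

The instance has $D\approx\log N$ levels, which become relevant one after another as the agent learns a secret string. Each level offers a family of actions that are worthless unless the truth lies in that family. These actions occasionally display a *key*. Keys are pure noise when the truth lies at a deeper level, but about $D$ keys can be seen before this becomes apparent. Thompson sampling therefore pays for about $D$ keys at each of about $D$ levels.

In any sub-instance, a different policy can play the deepest available level, which either pays at once or identifies the true level. It then needs only $O(\log T)$ keys. Either the keys single out the true model from a short list, or one of them fits a *lock* on an available action, which makes that action optimal. Locks are so rare that Thompson sampling is unlikely ever to open one.

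## Appendix A. Proof of Proposition 1

We may assume that $G$ is nonempty, so $s\le1$. If $s<16/T^2$, the claimed bound exceeds $T$, so assume $s\ge16/T^2$. All expectations below are conditional on $\theta^*\in\Theta^\circ$.

Let $G_1,\dots,G_N$ be the intersections of $G$ with the cells. Put $\gamma=1-1/\ell\in[1/2,1)$, so that $N^{1-\gamma}\le e$. Define
$$q_t=p_t(G),\qquad\Phi_t=\sum_{j=1}^N\Big(\frac{p_t(G_j)}{p_t(\Theta^\circ)}\Big)^\gamma.$$
Then $\Phi_t\ge q_t$. By concavity, $\Phi_1\le N^{1-\gamma}\rho(\Theta^\circ)^{-\gamma}\le e/\rho(\Theta^\circ)$.

Fix a history before round $t$ with $q_t>0$. Let $P_j(a)$ and $P_\circ(a)$ be the mixtures of $P_\theta(a)$ under $p_t(\cdot|G_j)$ and $p_t(\cdot|\Theta^\circ)$, ignoring any $G_j$ of mass zero. Given $A_t=a$, the outcome $y$ has law $P_\circ(a)$, and the $j$th ratio in $\Phi_t$ is multiplied by $P_j(a)(y)/P_\circ(a)(y)$.

For any distributions $P$ and $Q$, the weighted AM–GM inequality gives
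$$\sum_yP^\gamma Q^{1-\gamma}=\sum_yP^{2\gamma-1}\big(\sqrt{PQ}\big)^{2-2\gamma}\le1-2(1-\gamma)h^2(P,Q).$$
Let $w=p_t(\cdot|G)$. The share of the $j$th term in $\Phi_t$ is
$$\frac{w(G_j)^\gamma}{\sum_iw(G_i)^\gamma}\ge\frac{w(G_j)}{e}.$$
Given the history, $\theta_t$ is independent of $\theta^*$ and has law $p_t\ge q_tw$. Therefore
$$\mathbb E[\Phi_{t+1}\mid\text{history}]\le\Phi_t\Big(1-\frac{2q_t}{e\ell}\,W\Big),\qquad W=\sum_{j,\theta'}w(G_j)w(\theta')\,h^2\big(P_j(\alpha(\theta')),P_\circ(\alpha(\theta'))\big).$$

For $\theta\in G_j$, convexity of $h^2$ gives $h(P_\theta(a),P_j(a))\le1/T$. Likewise $h(P_{\theta^\circ}(a),P_\circ(a))\le1/T$. By the triangle inequality,
$$h^2(P_j(a),P_\circ(a))\ge\tfrac12h^2(P_\theta(a),P_{\theta^\circ}(a))-4/T^2.$$
Hence $W\ge s/2-4/T^2\ge s/4$. With $\kappa=s/(2e\ell)\le1/(4e)$, we obtain
$$\mathbb E[\Phi_{t+1}\mid\text{history}]\le\Phi_te^{-\kappa q_t}.$$
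This also holds when $q_t=0$.

Put $S_t=\sum_{i<t}q_i$. The process $\Phi_te^{\kappa S_t}$ is a supermartingale, so $\mathbb E[q_te^{\kappa S_t}]\le e/\rho(\Theta^\circ)$. Since $e^{\kappa q_t}-1\le2\kappa q_t\le q_t/e$, telescoping gives
$$\mathbb E\,e^{\kappa S_{T+1}}=1+\sum_{t=1}^T\mathbb E\big[e^{\kappa S_t}(e^{\kappa q_t}-1)\big]\le\frac{2T}{\rho(\Theta^\circ)}.$$
The expected number of samples in $G$ is $\mathbb E S_{T+1}$, and Jensen's inequality completes the proof. ∎

## Appendix B. Proof of Proposition 2

Let $G$ consist of those $\theta'$ in the support of $w$ for which
$$\mathbb E_{\theta\sim w}\,h^2\big(P_\theta(\alpha(\theta')),Q(\alpha(\theta'))\big)\le2s.$$
Markov's inequality gives $w(G)\ge1/2$. With $\rho=w(\cdot|G)$,
$$\mathbb E_{\theta\sim\rho}\,h^2(P_\theta(a),Q(a))\le4s\quad\text{for every }a\in\alpha(G).\tag{1}$$

Fix a policy for $\mathcal L|G$. Let $\mathbf P_\theta$ and $\mathbf Q$ be the laws of its $n$-round history when outcomes follow $P_\theta$ and $Q$. Define
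$$X_\theta=\frac1n\sum_{t=1}^n\mathbb 1\{f_\theta(A_t)\le u+\varepsilon/2\},\qquad Z_\theta=\sum_{t=1}^nh^2(P_\theta(A_t),Q(A_t)).$$
Under $\rho\otimes\mathbf Q$, the actions are independent of $\theta$. If $f_\theta(a)>u+\varepsilon/2$, then $h^2(P_\theta(a),Q(a))>\varepsilon^2/8$. So under this law, (1) and Markov's inequality give
$$\mathbb E X_\theta\ge1-32s/\varepsilon^2\ge\tfrac{15}{16},\qquad\mathbb P(Z_\theta>\tfrac1{32})\le128ns\le\tfrac14.\tag{2}$$

Next we change measure. Let $\mathbf P'_\theta$ draw the outcome of round $t$ from $P_\theta(A_t)$ if the first $t$ terms of $Z_\theta$ sum to at most $1/32$, and from $Q(A_t)$ otherwise. It agrees with $\mathbf P_\theta$ on the event $\{Z_\theta\le1/32\}$.

Suppose that an amount $b\ge0$ of the budget $1/32$ remains. Then the conditional laws of the future under $\mathbf P'_\theta$ and $\mathbf Q$ have $1-h^2\ge1-b$. This follows by backward induction. A round of cost $x\le b$ gives at least $(1-x)(1-b+x)\ge1-b$, and from a round of larger cost onward the two laws coincide. Thus $h^2(\mathbf P'_\theta,\mathbf Q)\le1/32$, and their total variation distance is at most $1/4$. Consequently,
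$$\mathbb E_{\mathbf P_\theta}X_\theta\ge\mathbb E_{\mathbf Q}\big[X_\theta\mathbb 1\{Z_\theta\le\tfrac1{32}\}\big]-\tfrac14.$$
By (2), the average of the right side over $\rho$ is at least $1/4$. Each round counted by $X_\theta$ has regret at least $\varepsilon/2$. The Bayesian regret is therefore at least $n\varepsilon/8$. ∎

## Appendix C. Proofs of Theorems 1 and 2 and Corollary 1

### C.1 Proof of Theorem 2

**Part (a).** Choose a representative of every cell, and let $\theta^\circ$ represent the cell of $\theta^*$. Define
$$\Delta(\theta)=v_{\theta^\circ}-f_{\theta^\circ}(\alpha(\theta))\ge0,\qquad g(\theta)=v_\theta-f_{\theta^\circ}(\alpha(\theta))\le1.$$
Mean rewards within a cell differ by at most $\sqrt2/T$. The Bayesian regret of round $t$ is thus at most $\mathbb E\Delta(\theta_t)+2\sqrt2/T$.

Since $\theta_t$ and $\theta^*$ have the same law, $\mathbb E\Delta(\theta_t)\le\mathbb Eg(\theta_t)+\sqrt2/T$. Doubling this and subtracting $\mathbb E\Delta(\theta_t)$ gives
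$$\mathbb E\Delta(\theta_t)\le\mathbb E[2g(\theta_t)-\Delta(\theta_t)]+2\sqrt2/T.$$
The total Bayesian regret is therefore at most
$$6+2\sum_{t=1}^T\mathbb E\big[g(\theta_t)\,\mathbb 1\{\Delta(\theta_t)\le2g(\theta_t)\}\big].\tag{3}$$

If $\mathcal D$ is empty, the claim is trivial. Otherwise, for $\varepsilon\in\mathcal D$ and $i\in\{0,\dots,7\}$, let
$$G_{\varepsilon,i}=\{\theta:\ 2\varepsilon<g(\theta)\le4\varepsilon,\ \ i\varepsilon\le\Delta(\theta)\le(i+1)\varepsilon\}.$$
These sets depend only on the true cell. They cover every $\theta$ with $\Delta(\theta)\le2g(\theta)$ and $g(\theta)\ge4\varepsilon_0$. The remaining parameters contribute at most $8\varepsilon_0T$ to (3).

Put $u=v_{\theta^\circ}-i\varepsilon$. Each $\theta\in G_{\varepsilon,i}$ satisfies $f_{\theta^\circ}(\alpha(\theta))\in[u-\varepsilon,u]$, and hence $v_\theta\ge u+\varepsilon$. So $(w,P_{\theta^\circ})$ is $\varepsilon$-fragile for every $w$ on $G_{\varepsilon,i}$, and its energy is at least $\varepsilon^2/\eta(\varepsilon)$.

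Apply Proposition 1 and average over the true cell, whose entropy is at most $\log N$. The expected number of samples in $G_{\varepsilon,i}$ is at most $2e\ell^2\eta(\varepsilon)/\varepsilon^2$. Scale $\varepsilon$ then contributes at most
$$2\cdot4\varepsilon\cdot8\cdot2e\ell^2\eta(\varepsilon)/\varepsilon^2\le350\,\ell^2\eta(\varepsilon)/\varepsilon$$
to (3), which proves (a).

**Part (b).** Let $n'=\lfloor\eta(\varepsilon)/(512\varepsilon^2)\rfloor$. Since $n'\ge1$, we have $n'\ge\eta(\varepsilon)/(1024\varepsilon^2)$. Apply Proposition 2 at horizon $\min\{n,n'\}$ and use the monotonicity of $\mathrm{Her}$.

**Part (c).** If $\eta(\varepsilon)<512$, then $\min\{\varepsilon T,\eta(\varepsilon)/\varepsilon\}\le\sqrt{512T}$. Together with (b), this gives the first inequality.

By the minimax theorem for finite games, some prior on $G$ forces Bayesian regret at least $\mathrm{Minimax}(T;\mathcal L|G)$ on every policy that plays in $\alpha(G)$. Thompson sampling with that prior is such a policy. This gives the second inequality.

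For the third, take $\varepsilon_0=(F_T+1)/T$ in (a). Then $|\mathcal D|\le\log_2T$, and $\eta(\varepsilon)/\varepsilon\le F_T$ for all $\varepsilon\in\mathcal D$. ∎

### C.2 Proof of Theorem 1

The lower bound is part of Theorem 2(c). For the upper bound, take $\varepsilon_0=\max\{9\,\mathrm{Her}(n)/n,\ \ell/\sqrt T\}$. Every $\varepsilon\in\mathcal D$ has $n\varepsilon/8>\mathrm{Her}(n)$, so Theorem 2(b) implies
$$\eta(\varepsilon)/\varepsilon\le2^{13}\,\mathrm{Her}(n)+512/\varepsilon.$$
Also $|\mathcal D|\le\log_2T$ and $\sum_{\varepsilon\in\mathcal D}1/\varepsilon\le2\sqrt T/\ell$. Substituting in Theorem 2(a) gives the general bound, and $n=T$ gives the first one. ∎

### C.3 Proof of Corollary 1

Let $(w,Q)$ attain $\eta(\varepsilon)$, and let $\hat w$ be the empirical law of $T$ independent draws from $w$. The pair $(\hat w,Q)$ is $\varepsilon$-fragile, and its expected energy is at most $\mathcal E(w,Q)+1/T$. Hence some sub-instance with at most $T$ models retains half of $\min\{\varepsilon T,\eta(\varepsilon)/\varepsilon\}$. The first claim follows by applying Theorem 2(c) to that sub-instance and to $\mathcal L$.

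For the second claim, let $\eta_i$ be the fragility dimension of $\mathcal L|G^i$ at scale $\varepsilon$. Conditioning $w$ on $G^i$ preserves fragility. Dropping cross terms and using Cauchy–Schwarz,
$$\mathcal E(w,Q)\ge\sum_{i:\,w(G^i)>0}w(G^i)^2\,\frac{\varepsilon^2}{\eta_i}\ge\frac{\varepsilon^2}{\sum_i\eta_i}.$$
So $\eta(\varepsilon)$ is subadditive, and so is $F_T$. Apply Theorem 2(c) again. ∎

## Appendix D. Proof of Theorem 3

Let $D$ be a large even integer. Set
$$J=D^6,\quad B=JD^2,\quad T=DB/2,\quad r=25D,$$
$$m=T^3,\quad M=T^8,\quad p=T^{-7},\quad L=5T^7.$$

### D.1 Words, Keys and Locks

A *key* is an element of $[m]\times[M]$, and its first coordinate is its *position*. A word $x\in[M]^m$ *has* the $m$ keys $(z,x(z))$. Let $X$ consist of $M^{r+1}$ independent uniform words, so that $\log|X|=O(D\log T)$. The following hold with probability $1-o(1)$.

**(P1)** For $j\in\{2,L\}$, any $j$ words have at least $0.9jm$ distinct keys between them. In particular, two words share at most $m/5$ keys.

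To see this, expose the $jm$ keys in order. Each repeats an earlier key with probability at most $L/M=5/T$. A given set of words fails with probability at most $2^{jm}(5/T)^{0.1jm}\le e^{-jm}$, and there are at most $|X|^j$ sets.

**(P2)** For any $b\le r$ keys with distinct positions, the number of words having all of them lies between $\frac12|X|M^{-b}$ and $2|X|M^{-b}$.

This count is binomial with mean at least $M$, so it fails with probability at most $2e^{-M/8}$. There are $e^{O(D\log T)}$ choices of keys.

Fix $X$ satisfying (P1) and (P2). Give every $y\in X$ a *lock* $R_y$, a set that contains each key independently with probability $p$. With probability $1-o(1)$:

**(P3)** Every set $E$ of $L$ words contains a word with more than half of its keys in $\bigcup_{y\in E}R_y$.

If $E$ fails, then by (P1) at least $0.4Lm$ of its distinct keys lie outside that union. Each key does so independently with probability at most $e^{-pL}=e^{-5}$. So $E$ fails with probability at most $(2e^{-2})^{Lm}\le e^{-Lm}$, and there are at most $|X|^L$ sets.

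### D.2 The Instance

Models and actions are both triples $(s,i,x)\in[B]^D\times\{0,\dots,D-1\}\times X$, and $\alpha$ is the identity. We call $i$ the *level*. Thus $\ell\asymp D\log T$.

Suppose that action $(s',i',x')$ is played under model $(s,i,x)$. The agent observes the length $k$ of the longest common prefix of $s$ and $s'$, and the bit $\mathbb 1\{i<k\}$. The rest of the outcome follows the first applicable rule.

1. If $k<i'$ or $i<i'$, the reward is $1$.
2. If $i=i'$ and $x=x'$, the reward is $1$.
3. If $i=i'$ and $R_{x'}$ contains a key of $x$, the reward is $1$ and a flag is raised.
4. Otherwise the reward is $0$, and a key is shown with probability $1/J$. This key is uniform among the keys of $x$ if $i=i'$, and uniform among all keys if $i>i'$.

Rewards are deterministic given the model and the action, and every model has optimal value $1$.

### D.3 Every Sub-instance Is Easy

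In $\mathcal L|G$, use a policy that never leaves an action once it has paid $1$. Start with an action $(s',i',x')$ of the largest available level. If it pays $0$, then $i=i'$, and $s$ agrees with $s'$ on the first $i'$ symbols.

From then on, use only available actions with this level and this prefix. Rule 1 applies to none of them. Let $X'$ be their set of words, which contains the true word $x$. Call a key *covered* if it belongs to $R_y$ for some $y\in X'$. Let $E$ consist of the words in $X'$ with at most half of their keys covered. By (P3), $|E|<L$.

If a covered key is shown, play an action whose lock contains it; this pays $1$. Otherwise, if exactly one word in $E$ has all the keys shown so far, play an action with that word. In the remaining case, play any of the permitted actions.

If $x\notin E$, at most two keys are shown in expectation. If $x\in E$, then by (P1) another word of $E$ survives $b$ keys with probability at most $L5^{-b}$, so $O(\log L)$ keys are shown in expectation. Each round with reward $0$ shows a key with probability $1/J$. Therefore
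$$\mathrm{Her}(T)\le CJ\log T.\tag{4}$$

### D.4 Thompson Sampling Is Slow

Use the uniform prior, and first delete rule 3.

The likelihood of a history is a function of $s$ times a function of $(i,x)$. Under the posterior, $s$ is therefore independent of $(i,x)$ and uniform among the strings consistent with the observed prefix lengths. In particular, the process of prefix lengths is independent of the true $(i,x)$.

Call the largest prefix length observed so far the *stage*, initially $0$. At stage $k$, the policy tries the values of symbol $k+1$ in random order without repetition. The first guess may occur in the round that enters the stage. So the number of rounds starting at stage $k$ is at most $B$ and has mean at least $(B-1)/2$. All rounds starting at a stage below $D/2$ thus occur by time $T$, and their expected number is at least $D(B-1)/4$.

Condition on $i\ge D/2$, which has probability $1/2$. Consider a round starting at stage $k<D/2$. Call it *regular* if actions of level $k$ have so far shown $b\le r$ keys, with distinct positions. In a regular round, the posterior weights of the levels are as follows.

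- Levels below $k$ have weight zero, because of the observed bits.
- Every model of level above $k$ with a consistent string has the same likelihood as the truth. Normalize the total weight of each such level to $1$.
- Level $k$ has weight $M^b/|X|$ times the number of words that have the $b$ keys and have not been excluded by rule 2. At most $T$ words are so excluded. By (P2), this weight lies in $[1/4,2]$.

There are between $D/2$ and $D-1$ levels above $k$. Thompson sampling therefore plays level $k$ with probability between $1/(4D)$ and $4/D$. Such a play falls under rule 4 and has regret $1$.

Irregular rounds are unlikely. Two shown keys share a position with probability at most $T^2/m=1/T$. Level $k$ shows at most one key before stage $k$ begins, and it shows one with probability at most $4/(DJ)$ in each regular round of that stage. The latter count is dominated by a binomial variable with mean $4B/(DJ)=4D$, which reaches $24D$ with probability at most $2^{-24D}$. For large $D$, an irregular round occurs at a stage below $D/2$ with probability at most $1/8$. The Bayesian regret without rule 3 is thus at least
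$$\frac12\cdot\frac1{4D}\Big(\frac{D(B-1)}4-\frac T8\Big)\ge\frac B{64}.$$

Now restore rule 3. On a history without flags, the new posterior is the old posterior conditioned on the models that would have raised no flag. Couple the two runs by using the old sample as the first proposal in rejection sampling. The runs agree unless, in the old run, the lock of some played word contains a key of the true word or of some played word.

The old run is independent of the locks, so this event has probability at most $T(T+1)mp\le2/T^2$. By Markov's inequality, we can fix locks that satisfy (P3) and for which the probability is at most $4/T^2$. For these locks,
$$\mathrm{TS}(T)\ge B/64-4/T\ge cD^8.$$
By (4), $\mathrm{Her}(T)+\ell\sqrt T\le CD^6\log T$. Since $D^2\ge c\ell^2/\log^2T$ and $T=D^9/2$, the theorem follows. ∎

## Appendix E. Proof of Theorem 4

### E.1 The Instance

Put $m=k+1$, and index coordinates by the dyadic intervals of $[K]$. Let $x_i$ indicate a partition of $[i]$ into at most $m$ dyadic intervals. Let $y_j$ indicate the $m$ dyadic intervals that contain $j$. Then $x_i^\top y_j=\mathbb 1\{i\ge j\}$. With $e_i$ the standard basis of $\mathbb R^K$, define
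$$\tilde a^i=\tfrac12\Big(e_i,\ \frac{x_i}{\sqrt m},\ \frac1{\sqrt{2m}}\Big),\qquad\tilde\theta^j=\tfrac12\Big(e_j,\ \frac{y_j}{\sqrt m},\ -\frac1{\sqrt{2m}}\Big).$$
These vectors have squared norm at most $9/16$, and
$$(\tilde a^i)^\top\tilde\theta^j=\tfrac14\mathbb 1\{i=j\}+\tfrac1{4m}\big(\mathbb 1\{i\ge j\}-\tfrac12\big).$$

By the lemma of Johnson and Lindenstrauss (1984), a linear map into dimension $O(m^2\log K)$ changes all inner products among these $2K$ vectors, including squared norms, by at most $1/(16m)$. The images lie in the unit ball, and the diagonal inner products lie in $[1/4,11/32]$.

Let $a^i$ be the image of $\tilde a^i$. Let $\theta^j$ be the image of $\tilde\theta^j$, rescaled by a factor in $[1/2,1]$ so that
$$(a^j)^\top\theta^j=\frac14-\frac j{16K}.$$
For $i\ne j$, the product $(a^i)^\top\theta^j$ has the sign of $i-j$ and magnitude between $1/(32m)$ and $3/(16m)$. Hence $a^j$ is the unique optimal action for $\theta^j$, the optimal values strictly decrease in $j$, and no two models fail for each other. In particular, $\eta_0=1$.

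Set $\beta=96m\log K$ and $\xi=K^{-3}$. The reward of $a^i$ under $\theta^j$ differs from $\mathbb 1\{i\ge j\}$ with probability at most $\xi$. We may therefore generate rewards as follows. Each round is a *glitch* independently with probability $\xi$. In a glitch the reward is drawn from a suitable law, and otherwise it is $\mathbb 1\{i\ge j\}$.

### E.2 Optimistic Policies

Fix the policy's random seed, and list the $T$ actions that it plays if all rewards are zero. Under the uniform prior, the true index $j$ is on this list with probability at most $T/K\le1/8$.

Optimism means that only indices $i\le j$ are played. Suppose that it holds, that there is no glitch, and that $j$ is not on the list. By induction, all rewards are zero and all played indices are below $j$. This event has probability at least $1/2-1/8-T\xi\ge1/4$. On it, each round has regret at least $1-2\xi\ge1/2$, which gives the bound $T/8$.

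### E.3 Thompson Sampling

First take rewards exactly equal to $\mathbb 1\{i\ge j\}$. Fix a prior $(\rho_i)$ and the true index $j$, and put $\mu_i=\rho_i+\dots+\rho_{j-1}$ for $i<j$. Indices of prior mass zero can be ignored.

The posterior is always the prior restricted to an interval containing $j$. An index $i<j$ is played at most once, and only if it is the first of $i,\dots,j-1$ to be sampled. This has probability at most $\rho_i/\mu_i$. Using $\rho_i/\mu_i\le\log(\mu_i/\mu_{i+1})$ for all but the last of them, the indices with $\mu_i>\rho_j/T$ contribute at most $1+\log(T/\rho_j)$ expected failures.

The other indices below $j$ have total posterior mass at most $1/T$ in every round, so they contribute at most one expected failure. Averaging over $j$, the expected number of failures is at most $2+\log(KT)$.

Now restore the glitches. Implement Thompson sampling by drawing the parameter jointly with the past glitch indicators from their posterior. If the draw has no glitch, its parameter has the noiseless posterior law. The noisy and noiseless runs can thus be coupled to agree until a true glitch occurs or a draw contains one.

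Each draw has the same marginal law as the truth, so the runs separate with probability at most $T\xi+T^2\xi$. Playing an index $i\ge j$ costs at most $\xi$. The Bayesian regret is therefore at most
$$2+\log(KT)+2T^3\xi+T\xi\le5+2\log K.\qquad∎$$
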